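# Large Weights, Not Greedy Steps, Provably Slow Down MAP-Elites on Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-Diversity (QD) algorithms keep a good solution for each behavior and use these solutions as stepping stones. For set cover with $m$ elements, $n$ sets and weight ratio $W=w_{\max}/w_{\min}$, Qian, Xue and Wang proved that the QD algorithm MAP-Elites reaches the approximation ratio $\ln m+1$ in expected time $O(mn(m+\log n+\log W))$. The term $m$ counts the steps of the greedy algorithm and looks unavoidable, while $\log W$ looks like an artifact of drift analysis. We show that the opposite is true. The unmodified algorithm reaches the same ratio in expected time $O(mn\log(mnW))$, which is tight when $n\ge m$ and both $n$ and $W$ are polynomial in $m$. On the other hand, there are instances on which it needs expected time $mn(\log W)^{1-o(1)}$ to reach even an exponentially large ratio. The upper bound also improves the long-standing bound for the multi-objective algorithm GSEMO.

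## 1 Introduction

Quality-Diversity (QD) algorithms are Evolutionary Algorithms (EAs) that return many good solutions with different behaviors. The best known is MAP-Elites [Mouret and Clune, 2015], which divides a behavior space into cells and lets solutions compete only within a cell. A solution that is poor overall can therefore survive and produce good offspring elsewhere. This mechanism has been especially useful in robotics [Cully et al., 2015].

Running time analyses of MAP-Elites began with the knapsack problem [Nikfarjam et al., 2022]. They now include submodular maximization and spanning trees [Bossek and Sudholt, 2023], and all-pairs shortest paths [Dang et al., 2024]. Qian, Xue and Wang [2024] treated set cover, taking the number of covered elements as the behavior. They proved that $(\mu+1)$-EA can need exponential expected time, whereas MAP-Elites reaches the ratio $\ln m+1$ in expected time
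$$O\big(mn\,(m+\log n+\log W)\big). \tag{1}$$
A bound of this form goes back to the analysis of GSEMO by Friedrich et al. [2010]. The quadratic dependence on $m$ also appears in later work on covering problems [Yu et al., 2012; Qian et al., 2015], and we know of no better bound for either algorithm.

In this paper, we ask which terms of Eq. (1) describe the algorithm and which describe only its analysis. The factor $mn$ is the waiting time for one particular bit flip in one particular cell. The term $m$ arises because the proof crosses the stepping stones one greedy step at a time. The term $\log W$ arises from a multiplicative drift argument. For $(1+1)$-EA on linear functions, the same argument produces a $\log W$ that is known to be unnecessary [Droste et al., 2002; Doerr et al., 2012].

We prove that the term $m$ can be replaced by $\log m$. Let $d$ be the largest size of a set and $H_d$ the $d$-th harmonic number. For every constant $\epsilon>0$, MAP-Elites reaches the ratio $H_d+\epsilon$ in expected time $O(mn\log(mnW))$ (**Theorem 1**). This includes the ratio $\ln m+1$ (**Corollary 1**), and extends to GSEMO and to submodular cover (**Corollary 2**). Time $\Omega(mn\log m)$ is needed even with unit weights (**Theorem 2**). In contrast, the term $\log W$ is necessary up to a power of $\log\log W$ (**Theorem 3**). We are not aware of an earlier lower bound showing that this term is needed for MAP-Elites or GSEMO.

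The closest earlier speed-up is due to Crawford [2021], who analyzed Pareto optimization for submodular maximization under a size constraint by accepting a random item of an optimal solution in place of the greedy item. We share that idea. To handle weights, we combine it with a slowly rising price for uncovered elements, in the spirit of threshold greedy algorithms [Badanidiyuru and Vondrák, 2014]. Here the price exists only in the analysis. Our hard instance is related to long path functions [Horn et al., 1994], but must keep the algorithm on the path although every deletion from the lightest solution is accepted.

Section 2 fixes the setting. Sections 3 and 4 study the terms $m$ and $\log W$, respectively, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Set Cover

**Definition 1 (Set Cover).** Let $U$ be a set of $m\ge2$ elements, and let $S_1,\ldots,S_n$ be subsets of $U$, not necessarily distinct, with union $U$ and positive weights $w_1,\ldots,w_n$. For $x\in\{0,1\}^n$, put
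$$w(x)=\sum_i w_ix_i,\qquad c(x)=\Big|\bigcup_{i:x_i=1}S_i\Big|,\qquad u(x)=m-c(x).$$
A *cover* is a solution with $u(x)=0$. The task is to find a cover of minimum weight, denoted by $\mathrm{OPT}$.

We identify $x$ with the family of sets it selects. We write $d=\max_i|S_i|$, $W=\max_i w_i/\min_i w_i$ and $y^+=\max\{y,0\}$.

### 2.2 MAP-Elites Algorithm

The archive $M$ has one cell for each value of $c(x)\in\{0,\ldots,m\}$. The solution stored in a cell is its *elite*, and $|M|$ is the number of occupied cells. A new solution is *accepted* if its cell is empty or holds a heavier elite, and it then becomes the elite of that cell.

**Algorithm 1 (MAP-Elites).**

1. Generate $m+1$ solutions uniformly at random, and offer each to $M$.
2. Repeat: select an elite uniformly at random, flip each bit of a copy independently with probability $1/n$, and offer the copy to $M$.

### 2.3 Algorithm Settings and Performance Measurement

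Algorithm 1 is exactly the algorithm of Qian et al. [2024]. Their objective also has a penalty for uncovered elements, but it is constant within a cell and affects no comparison. Running time is the number of generated solutions. An iteration selects a given elite and flips just one given bit with probability at least
$$\rho=\frac1{en(m+1)}.$$

We use two drift theorems for the time $T$ at which a bounded non-negative process $X_t$ first reaches $0$.

- If the expected decrease per step is at least $\delta X_t$ and all positive values are at least $x_{\min}$, then $E[T]\le(1+\ln(X_0/x_{\min}))/\delta$ [Doerr et al., 2012].
- If the expected decrease per step is at most $\delta$, then $E[T]\ge X_0/\delta$ [He and Yao, 2001].

## 3 The Number of Greedy Steps

### 3.1 Upper Bound for MAP-Elites

Theorem 1 shows that MAP-Elites need not wait for the greedy steps. For a price $\lambda>0$, consider
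$$F_\lambda(x)=w(x)+\lambda u(x).$$
Within a cell, the lighter solution is better at every price. Hence, for all $\lambda$ simultaneously, the archive contains a minimizer of $F_\lambda$ among the solutions generated so far. The proof follows this minimizer while $\lambda$ grows geometrically.

**Theorem 1.** *For every $\epsilon\in(0,1]$, MAP-Elites finds a cover of weight at most $(H_d+\epsilon)\cdot\mathrm{OPT}$ in expected time*
$$O\big(mn\,(\log(nW)+\epsilon^{-1}\log(m/\epsilon))\big).$$
*If the archive initially contains the empty solution $\mathbf 0$, the term $\log(nW)$ can be omitted.*

The proof uses two lemmas. The first is the first phase of the analysis of Qian et al. [2024].

**Lemma 1.** *From any non-empty archive, $\mathbf 0$ is found within $(1+\ln(nW))/\rho$ expected iterations.*

*Proof.* Deleting any one set from the lightest elite gives an accepted solution. The minimum weight $X_t$ in the archive thus has expected decrease at least $\rho X_t$, and multiplicative drift applies. ∎

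Fix an optimal cover $x^*$ and a number $\theta\in(0,1/4]$. All sums over $S$ below range over the sets of $x^*$, and $w_S$ is the weight of $S$. Define
$$J_S(\lambda)=\big|\{j\in\{1,\ldots,d\}:(j-2\theta)\lambda<w_S\}\big|.$$
Roughly, $S$ is worth buying at price $\lambda$ if it covers more than $J_S(\lambda)$ new elements.

**Lemma 2.** *For a solution $x$ and a price $\lambda$, let $g_S=(F_\lambda(x)-F_\lambda(x\cup\{S\}))^+$. Then $\sum_Sg_S\ge\lambda u(x)-\mathrm{OPT}$. Moreover, there are numbers $a_S\in[0,u(x)]$ with*
$$u(x)\le\sum_S\big(J_S(\lambda)+a_S\big)\qquad\text{and}\qquad g_S\ge2\theta\lambda a_S.$$

*Proof.* Let $\Delta_S=c(x\cup\{S\})-c(x)$. These integers satisfy $\Delta_S\le\min\{d,u(x)\}$ and $\sum_S\Delta_S\ge u(x)$. As $g_S=(\lambda\Delta_S-w_S)^+$, the first claim follows.

Take $a_S=(\Delta_S-J_S(\lambda))^+$. Only the last inequality needs proof, and only when $a_S\ge1$. In that case $J_S(\lambda)+1\le d$, so the definition of $J_S$ gives $w_S\le(J_S(\lambda)+1-2\theta)\lambda$. Therefore $g_S\ge\lambda(a_S-1+2\theta)\ge2\theta\lambda a_S$. ∎

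**Proof of Theorem 1.** By Lemma 1, we may start when $\mathbf 0$ is in the archive, where it stays forever. Put $\theta=\epsilon/12$. We divide the rest of the run into trials.

A trial starts with the price $\lambda_0=\theta\,\mathrm{OPT}/m$. After $t$ of its iterations, let $x_t$ be an elite minimizing $F_{\lambda_t}$, and let $X_t=F_{\lambda_t}(x_t)$. Thus $X_0\le F_{\lambda_0}(\mathbf 0)=\theta\,\mathrm{OPT}$. The trial ends if $x_t$ is a cover. Otherwise, the next iteration is of one of two kinds:

- *Waiting:* if $\lambda_tu(x_t)>2\,\mathrm{OPT}$, set $\lambda_{t+1}=\lambda_t$.
- *Raising:* if $\lambda_tu(x_t)\le2\,\mathrm{OPT}$, set $\lambda_{t+1}=(1+\theta\rho)\lambda_t$.

Let $E_S$ be the event that the iteration selects $x_t$ and flips only the bit of $S$. These events are disjoint, and each has probability at least $\rho$. Apply Lemma 2 to $x_t$ and $\lambda_t$. Since adding a set does not increase $u$,
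$$X_{t+1}\le X_t+(\lambda_{t+1}-\lambda_t)\,u(x_t)-\sum_Sg_S\mathbf 1_{E_S}. \tag{2}$$

*Length of a trial.* A raising iteration has $u(x_t)\ge1$, and hence $\lambda_t\le2\,\mathrm{OPT}$. So the number of raising iterations is at most
$$R=1+\frac{\ln(2m/\theta)}{\ln(1+\theta\rho)}=O\Big(\frac{\log(m/\theta)}{\theta\rho}\Big).$$
By Eq. (2), each of them increases $X_t$ by at most $2\theta\rho\,\mathrm{OPT}$. By Lemma 2, a waiting iteration decreases $X_t$ by at least $\rho\,\mathrm{OPT}$ in expectation. As $X_t\ge0$, the expected number of waiting iterations is at most $\theta/\rho+2\theta R$. A trial therefore has expected length $O(R)$.

*Weight of the cover.* Define
$$B_t=\sum_{s<t}(\lambda_{s+1}-\lambda_s)\sum_SJ_S(\lambda_s),\qquad Y_t=X_t-B_t.$$
For any $y>0$, the increments $\lambda_{s+1}-\lambda_s$ with $\lambda_s<y$ sum to at most $(1+\theta\rho)y$. Taking $y=w_S/(j-2\theta)$ for each $S$ and $j$ gives
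$$B_t\le(1+\theta\rho)\,\mathrm{OPT}\sum_{j=1}^d\frac1{j-2\theta}\le(1+\theta\rho)(H_d+6\theta)\,\mathrm{OPT}\le(H_d+7\theta)\,\mathrm{OPT}. \tag{3}$$
The second inequality uses $\sum_{j\ge1}1/(j(j-2\theta))\le3$, and the third uses $\rho(H_d+6\theta)\le1$.

We claim that $e^{\alpha Y_t}$ is a supermartingale for $\alpha=1/(4\theta\,\mathrm{OPT})$. A waiting iteration does not increase $Y_t$. In a raising iteration, put $b_S=\alpha\theta\lambda_ta_S$. Then $b_S\le1/2$, because $\lambda_ta_S\le2\,\mathrm{OPT}$. Eq. (2) and Lemma 2 give
$$\alpha(Y_{t+1}-Y_t)\le\rho\sum_Sb_S-2\sum_Sb_S\mathbf 1_{E_S}.$$
Since $1-e^{-2b}\ge b$ on $[0,1/2]$, the conditional expectation of $e^{\alpha(Y_{t+1}-Y_t)}$ is at most
$$e^{\rho\sum_Sb_S}\Big(1-\rho\sum_Sb_S\Big)\le1,$$
which proves the claim.

By optional stopping and Markov's inequality, with probability at least $1-1/e$ the trial ends with $Y_t\le Y_0+1/\alpha\le5\theta\,\mathrm{OPT}$. By Eq. (3), its cover then has weight
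$$X_t=B_t+Y_t\le(H_d+12\theta)\,\mathrm{OPT}=(H_d+\epsilon)\,\mathrm{OPT}.$$
Both the length bound and the success probability hold for every archive containing $\mathbf 0$. The expected total length of the trials up to the first success is thus $O(R)$. ∎

The sequence $H_m-\ln m$ is decreasing, and $H_2-\ln2<5/6$. Choosing $\epsilon=1/6$ therefore gives the following.

**Corollary 1.** *MAP-Elites reaches the ratio $\ln m+1$ in expected time $O(mn\log(mnW))$. If the archive initially contains $\mathbf 0$, the expected time is $O(mn\log m)$ for arbitrary weights.*

The proof used only three properties of $c$: the $\Delta_S$ are integers, they are at most $\min\{d,u(x)\}$, and they sum to at least $u(x)$. These hold for every integer-valued monotone submodular function.

The proof also applies to GSEMO, which uses the same selection and mutation but keeps one solution for each non-dominated pair $(w,u)$ found. Its population has at most $m+1$ members and contains minimizers of $w$ and of every $F_\lambda$.

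**Corollary 2.** *Theorem 1 holds for both MAP-Elites and GSEMO when $c$ is any integer-valued monotone submodular function with $c(\mathbf 0)=0$, maximum value $m$ and maximum singleton value $d$.*

### 3.2 Lower Bound for MAP-Elites

The remaining factor $\log m$ cannot be removed. The following instance embeds the OneMax problem, which Bossek and Sudholt [2023] used for their lower bounds. We give a direct proof for the present setting.

**Example 1.** Let $n\ge m$ and $U=\{e_1,\ldots,e_m\}$. Put $S_i=\{e_i,e_m\}$ for $i<m$ and $S_i=\{e_m\}$ for $i\ge m$. All weights are $1$.

**Theorem 2.** *On Example 1, MAP-Elites needs $\Omega(mn\log m)$ expected time to find any cover.*

*Proof.* Count the 0-bits of a solution among its first $m-1$ bits. At most two elites have the same count. Let $y$ be the smallest count in the archive. A cover requires $y=0$, and every decrease of $y$ fills a new cell.

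If $y\ge1$, an iteration decreases $y$ with probability at least $y/(en|M|)$. It decreases $y$ by exactly $s\ge1$ with probability at most
$$\frac2{|M|}\sum_{j=0}^{m-1-y}\binom{y+j}{j+s}n^{-(j+s)}\le\frac2{|M|}\sum_{j\ge0}\frac{y+j}{n\,(j+s)!}\le\frac{4e\,y}{n|M|\,s!}. \tag{4}$$
So the conditional expected size of a decrease is at most $4e^3<81$.

By the Chernoff bound, initially $y\ge m/3$ with probability $1-o(1)$. By Markov's inequality, the first $\lfloor m/1000\rfloor$ decreases total at most $m/6$ with probability at least $1/2$. With constant probability, the run thus reaches a state with $y\ge m/6$ and $|M|\ge m/1000$.

A decrease by $s$ lowers $\ln(1+y)$ by at most $s/(y+1-s)\le s^2/y$. From that state on, Eq. (4) bounds the expected decrease of $\ln(1+y)$ by $O(1/(mn))$ per iteration. Additive drift completes the proof. ∎

Corollary 1 and Theorem 2 show that the worst-case expected time to reach the ratio $\ln m+1$ is $\Theta(mn\log m)$ whenever $m\le n\le m^{O(1)}$ and $W\le m^{O(1)}$.

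## 4 The Weight Ratio

By Corollary 1, weights can cause a slowdown only by delaying the discovery of $\mathbf 0$. This seems hard to arrange, since an undisturbed lineage of lightest solutions soon loses all its sets. We construct an instance in which this lineage is repeatedly displaced by lighter solutions from other cells that have acquired new sets.

### 4.1 A Hard Instance

**Example 2.** Let $L$ be a large integer, $q=\lceil\log_2L\rceil$ and $K=q^9$. The ground set consists of $e_0,\ldots,e_{LK}$, markers $f_1,\ldots,f_{L+q}$, and one further element. Thus $m=L(K+1)+q+2$. For $1\le i\le L$ and $0\le v\le K$, let
$$A_{i,v}=\{e_0,\ldots,e_{(L-i)K+v}\}\cup\{f_i\}\cup\{f_j:j>i+q\}.$$
This set has *level* $i$ and *rank* $(L-i)(K+1)+v$. The sets $G_i=A_{i,0}$ are called *guards*. With $N=m^{10}$ and $n=N^9$, the instance has the following types of sets.

| Type | Weight | Number of copies |
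|---|---|---|
| $Z=U$ | $n2^m$ | $N^4$ |
| $G_i$ | $n2^{\mathrm{rank}+1}$ | $N^4$ if $i=1$, otherwise $N^3$ |
| $A_{i,v}$ with $v\ge1$ | $n2^{\mathrm{rank}+1}$ | $N$ |
| $C=U$ | $n$ | $N$ |
| dummy $\{e_0\}$ | $1$ | all remaining sets |

The optimum is one copy of $C$, so $\mathrm{OPT}=n$. Also $\log W=\Theta(m)$.

The *core* of a solution consists of its non-dummy sets. Dummies have total weight below $n$ and add no coverage to a non-empty core, so they only break ties between cores.

Consider a non-empty core without $C$ and $Z$. Its level $i$ and rank $r$ are defined as those of its heaviest set. Let $z$ be the number of levels among $i+1,\ldots,i+q$ from which it contains no set. We call these levels *missing*, and call the core *full* if $z=0$. Counting elements gives
$$c(x)=r-z+q+2<m. \tag{5}$$
We accordingly call its cell *cell $r-z$*. The cell with coverage $m$ is the *top cell*, and elites in other cells are *ordinary*.

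Eq. (5) shows how the instance works. Adding a guard from one of the next $q$ levels can increase coverage, while adding a more distant guard cannot. A solution that loses its heaviest guard can therefore acquire a new one, $q$ levels further on.

### 4.2 Analysis of MAP-Elites

Theorem 3 shows that the archive keeps renewing its guards in this way. A few cells, including the top cell, can lose guards. But $K+1$ cells compete to advance to the next level, and their offspring overwrite the few before these become free of guards.

**Theorem 3.** *On Example 2, with probability at least $1/4-o(1)$, MAP-Elites needs*
$$\Omega\Big(\frac{m^2n}{\log^{20}m}\Big)=\Omega\Big(\frac{mn\log W}{(\log\log W)^{20}}\Big)$$
*iterations to reach an approximation ratio below $2^{m/3}$. The same lower bound holds for the expected running time.*

We first simplify the process. There are at most $3N^4$ non-dummy sets. Hence, with probability at least $1-m^2n(3N^4/n)^2=1-o(1)$, none of the first $m^2n$ iterations flips two non-dummy bits. We may therefore treat such iterations as having no effect.

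An iteration that flips one non-dummy bit is an *addition* or a *removal*, whether or not its offspring is accepted. Its pair (occupied cell, non-dummy set) is uniformly distributed. The sequence of these pairs can thus be generated by independent Poisson clocks of rate $1$. We call their time *clock time*. We stop the analysis if an empty core appears.

**Lemma 3.** *With probability at least $1/4-o(1)$, the archive reaches a state with exactly two elites, whose cores are $\{Z,G_1\}$ and $\{G_1\}$. Until then, its only elite contains $Z$.*

*Proof.* With probability $1-o(1)$, every initial solution contains $(1/2+o(1))N^4$ copies of each of $Z$ and $G_1$, and $o(N^4)$ other non-dummy sets. Only the top cell is then occupied. Additions are rejected, and removals that leave a copy of $Z$ are accepted. Sets are removed in uniformly random order. With probability $1/4-o(1)$, this order ends with a copy of $Z$ followed by a copy of $G_1$. Removing that copy of $Z$ gives the stated archive. ∎

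We continue from this state. Adding a second copy of a type leaves the cell unchanged and increases the weight, so it is rejected. We can therefore regard cores as sets of types. Since their weights are $n$ times distinct powers of two, cores are compared lexicographically. There are at most $m^2$ pairs (cell, type).

The archive is *closed* if no addition can fill an empty cell or make the core of a cell strictly lighter. It is *guard-closed* if this holds for additions of guards. A *round* starts at the state of Lemma 3 or with a removal, and ends when the archive is closed. A round is *regular* if it contains no further removal and every addition of a non-guard in it meets a guard-closed archive.

Additions of $Z$ are ignored here, because they change no core while rounds are regular. In the first round every core contains $G_1$, and afterwards the top core is lighter than $Z$.

**Lemma 4.** *Given any history of regular rounds, the next round is regular with probability $1-O(m^4/N)$.*

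*Proof.* An addition can be accepted only in a cell of larger coverage than its parent. Go through the occupied cells in order of increasing coverage, and wait at each until every type has been tried. If no removal intervenes, the core of each cell is final when we reach it, and the archive ends up closed. This takes expected clock time $O(m^2/N)$. Removals have total rate at most $m^2$, so one intervenes with probability $O(m^4/N)$.

In the same way, guard additions alone make the archive guard-closed in expected clock time $O(m^2/N^3)$. Non-guard additions have total rate at most $m^2N$, so a round has $O(m^4)$ of them in expectation. Each is the first to meet an archive that is not guard-closed with probability $O(m^4/N^2)$. The resulting error is $O(m^8/N^2)=O(m^4/N)$. ∎

From now on, we condition each round in turn on being regular, and stop the removal clocks during rounds. The proof of Theorem 3 will account for the conditioning.

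Define the *front* $i$ as the largest level of an ordinary elite. It never decreases, because an elite can only be replaced by one of no larger rank. Let $\sigma$ be the minimum, over all elites, of the number of distinct levels in the core. In the next two lemmas, we assume that $\sigma\ge1$ and $i+q\le L$ throughout.

**Lemma 5.** *Let $P$ be the rank of $G_i$. A closed archive has the following properties.*

1. *Every set of level greater than $i$ in an elite is one of $G_{i+1},\ldots,G_{i+q}$.*
2. *All cells $P,\ldots,L(K+1)-1$ hold full elites.*
3. *For $0\le v\le K$, the elite of cell $P+v$ contains $A_{i,v}$, possibly $G_i$, and no other set of level $i$.*
4. *The top core is contained in $\{C,G_i,\ldots,G_{i+q}\}$. The top cell and the cells below $P$ together hold at most $3q^2$ non-dummy sets.*

*Proof.* We show that property 1 holds at all times. It holds initially and is preserved by removals. Additions to the top elite are rejected. Suppose a set of level $j>i$ is added to an ordinary elite. It increases coverage only if $j$ is a missing level of that elite, which implies $j\le i+q$. If the set is not $G_j$, adding $G_j$ instead would give a lighter core in the same cell. Since the archive is guard-closed, the addition is rejected.

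By property 1, the first ordinary elite of a new front level has a guard as its heaviest set. Thus $P$ is the smallest rank of an ordinary elite.

Among the ordinary elites of rank $P$, take one with the smallest $z$. If $z>0$, adding a missing guard gives a core of rank $P$ in cell $P-z+1$. By closedness, the elite of that cell also has rank $P$. It has only $z-1$ missing levels, a contradiction. So cell $P$ holds a full elite.

Adding the set of rank $r+1$ to a full core of rank $r$ gives a full core in cell $r+1$. By closedness, the elite there has rank at most $r+1$, so it is full by Eq. (5). Induction gives property 2.

For $v\ge1$, the core of cell $P+v$ has rank $P+v$ and is no heavier than the core of cell $P$ with $A_{i,v}$ added. This gives property 3, whose case $v=0$ is immediate.

Likewise, the top core is no heavier than the core of cell $P$ with $C$ added. With property 1, this gives the first part of property 4. Finally, an occupied cell below $P$ is one of $P-q,\ldots,P-1$. Its elite has rank below $P+q$, and so has at most $2q$ non-dummy sets. The total is at most $2q^2+q+2\le3q^2$. ∎

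Call a removal *bad* if its parent is in the top cell or in a cell below $P$. Call it *good* if it deletes the only set of level $i$ from an elite in one of the cells $P,\ldots,P+K$. Both kinds are *critical*.

By Lemma 5, a good removal produces the core $\{G_{i+1},\ldots,G_{i+q}\}$ and advances the front by one. A bad removal advances it by at most $q$. No other step changes the front, because a removal from a full core raises its level by at most one.

Additions do not lower $\sigma$, and a removal from a full core leaves at least $q$ levels. Hence $\min\{\sigma,q\}$ can fall only at a bad removal, and then by at most one.

**Lemma 6.** *For large $L$ and any history, the next critical removal is bad with probability at most $4/q^2$. If $q+1$ consecutive critical removals are good, then $\sigma\ge q$ at the end of the last one's round.*

*Proof.* Let $\tau=q^{-4}$. By property 4, a bad removal occurs within clock time $\tau$ with probability at most $3q^2\tau$.

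Fix $v\in\{1,\ldots,K\}$. Suppose that in cell $P+v$ the removal clock of type $G_i$ rings in the first half of this period, and that of type $A_{i,v}$ rings in the second half. The first ring deletes $G_i$ if it is present, since $G_i\subseteq A_{i,v}$. It cannot return, as the elite keeps its rank and never gets heavier. So the second ring is a good removal, unless a critical removal has already occurred.

These $K$ events are independent, and each has probability $(1-e^{-\tau/2})^2\ge\tau^2/5$. The next critical removal is therefore bad with probability at most
$$3q^2\tau+e^{-K\tau^2/5}=3/q^2+e^{-q/5}\le4/q^2.$$

For the second claim, let $i$ and $P$ refer to the time before the first of the good removals. Its offspring enters cell $P-K-2$, below all occupied cells. When the round ends, all higher ordinary cells hold full elites, by property 2. So every ordinary elite has at least $q$ levels, and this persists until the next bad removal.

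After $q+1$ good removals, the top core has no level below $i+q+1$, by property 4. It contains some level, since $\sigma\ge1$. The top core at the start had no level above $i+q$, so it has been replaced. The last replacement came from adding $C$ to an ordinary elite of level $i+q+1$, which had at least $q$ levels. Thus $\sigma\ge q$. ∎

**Proof of Theorem 3.** Start from the state of Lemma 3, where $i=\sigma=1$. Let $D=\lfloor L/(2q)\rfloor$, and follow the process until $D$ critical removals have occurred or $\sigma=0$. Throughout, $i+q\le L/2+q+1\le L$.

Each removal is good with probability at least $1/m^2$, on account of cell $P$. So the expected number of rounds is $O(m^3)$. By Lemma 4, the conditioned process can be coupled to agree with the unconditioned one with probability $1-O(m^7/N)=1-o(1)$.

*The elites stay heavy.* By Lemma 6, the first $q+1$ critical removals are good with probability $1-o(1)$, and then $\sigma\ge q$. Say that a bad removal is *repaired* if the next $q+1$ critical removals are good. Given the past, another bad removal prevents this with probability at most $4(q+1)/q^2\le5/q$.

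To reach $\sigma=0$, there must be $q$ successive bad removals of which the first $q-1$ are not repaired. Since $L\le2^q$, this has probability at most $L(5/q)^{q-1}=o(1)$.

Thus, with probability $1-o(1)$, every elite contains a set of level at most $L/2+q+1$ until the $D$-th critical removal. For large $L$, such a set has weight at least
$$n\,2^{(L/2-q-1)(K+1)}\ge2^{m/3}\cdot\mathrm{OPT}.$$

*The critical removals take long.* By Lemma 6 and Markov's inequality, at least $D/4$ of the first $\lfloor D/2\rfloor$ critical removals are good with probability $1-o(1)$. By property 2, at least $DK/4$ cells are then occupied. From that point on, an iteration on a closed archive performs a critical removal with probability at most
$$\frac{K+1+3q^2}{n\cdot DK/4}\le\frac8{Dn}.$$
In $D^2n/32$ iterations, the expected number of critical removals is at most $D/4$. By the Chernoff bound, fewer than $D/2$ occur with probability $1-o(1)$.

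Together with Lemma 3, this shows that with probability at least $1/4-o(1)$, no cover of ratio below $2^{m/3}$ is found in the first $D^2n/32\le m^2n$ iterations. Since $D=\Theta(m/\log^{10}m)$ and $\log W=\Theta(m)$, the theorem follows. ∎

Theorem 3 rules out every general upper bound of the form $mn(\log 2W)^{1-\delta}\operatorname{polylog}(mn)$ with constant $\delta\in(0,1]$. Corollary 1 identifies the cause of the slowdown. On the same family of sets, the expected time falls from $m^{2-o(1)}n$ to $O(mn\log m)$ if the weights are replaced by any polynomially bounded ones, or if $\mathbf 0$ is added to the initial archive.

## 5 Conclusion and Discussion

The two main terms in the known running time bound for MAP-Elites on set cover have different origins. The number of greedy steps belongs to the analysis: the archive optimizes all prices at once, and $O(n\log m)$ mutations per cell suffice once the empty solution is present. The logarithm of the weight ratio belongs to the algorithm, because diversity can repeatedly restore expensive sets that selection would otherwise remove. Including the empty solution in the initial archive costs one evaluation and removes all dependence on the weights.

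Several gaps remain. Theorem 3 loses a power of $\log\log W$, and its instances have $\log W=\Theta(m)$, many repeated sets, and $n$ equal to a large power of $m$. We do not know whether the slowdown occurs for $n=O(m)$, or whether the dependence on $\epsilon$ in Theorem 1 is optimal. The proof of Theorem 3 also relies on dominated elites, which GSEMO discards. It would be interesting to know whether GSEMO, from a random start, satisfies an $O(mn\log(mn))$ bound for all weights.
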